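# The Exact Error Exponent of Monotone Linear Classifiers for High-dimensional Gaussian Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two equally likely Gaussian classes in $\mathbb R^p$ with an $s$-sparse Bayes classifier, $s\ge2$, and a common covariance whose eigenvalues lie in $[1,\kappa]$, for fixed $\kappa>1$. Li, Prasad and Ravikumar showed that $\ell_1$-regularized logistic regression has excess risk $O(s\log p/n)$ when the means are bounded. We determine how far this rate can be improved, as the Bayes error $R^*$ decreases, by changing the loss and the penalty. Our results cover all *monotone* linear learners, which include every nonincreasing margin loss with every data-independent penalty, convex or not.

Let $d=s\log(ep/s)$ and $\sin\psi=\frac{\kappa-1}{\kappa+1}$. Suppose that $p\to\infty$, $R^*\to0$ and $n/d=(R^*)^{-a+o(1)}$ with $a>0$. The best excess risk that a monotone learner can guarantee with high probability is then $(R^*)^{E+o(1)}$, where $E=\cos^2\big(\psi-\arcsin(\sqrt a\sin\psi)\big)$ for $a\le1$ and $E=a$ for $a\ge1$. A sparse support vector machine attains this exponent for $a<1$, and $\ell_1$-regularized logistic regression attains it for $a>1$. When $R^*\le\Phi(-2)$ and $n\gtrsim d\log(1/R^*)/R^*$, the optimal monotone rate is $d/n$, up to constants that depend only on $\kappa$.

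## 1 Introduction

A linear classifier for two Gaussian classes can be trained in two ways. The generative way estimates means and covariances and applies the Bayes rule. The discriminative way looks for a linear function whose margins on the training set are large, usually by minimizing a decreasing loss plus a penalty. Which way needs fewer samples is an old question [7, 14].

Li, Prasad and Ravikumar [10] took up this question in high dimensions. They showed that the excess classification error is quadratic in the parameter error, and deduced the fast rate $O(s\log p/n)$ for $\ell_1$-regularized logistic regression. Their constants depend on a bound on the means, so the result concerns a Bayes error $R^*$ bounded away from zero. Cai and Zhang [5] proved that this rate is minimax in that setting when $\log p\asymp\log(p/s)$. They also showed that a moment-based classifier improves on it by a factor $(R^*)^{1+o(1)}$ as $R^*\to0$.

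It is natural to ask how much of this improvement is available to discriminative training. For fixed $p$ and $n\to\infty$, Efron [7] showed that unpenalized logistic regression loses efficiency as the classes separate. Lee and Wang [9] extended his calculation to support vector machines and boosting. When $p/n$ converges to a constant, the squared loss is optimal among convex losses with no penalty or a ridge penalty [12]. These analyses rely on the limiting distribution of particular estimators. They do not cover sparse or nonconvex penalties, nor the range of sample sizes in which few training points lie near the Bayes boundary.

In this paper we answer the question for all monotone learners. Informally, a learner is monotone if improving the margins of its output, while worsening those of a competitor, never makes it switch to that competitor. Assume equal class probabilities, sparsity $s\ge2$, and covariance eigenvalues in $[1,\kappa]$ with $\kappa>1$ fixed. Put $d=s\log(ep/s)$, $\psi=\arcsin\frac{\kappa-1}{\kappa+1}$ and

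$$
E_\kappa(a)=\begin{cases}\cos^2\big(\psi-\arcsin(\sqrt a\,\sin\psi)\big),&0<a\le1,\\ a,&a\ge1.\end{cases}\tag{1}
$$

We prove two sharp results.

- **The exact exponent.** Let $p\to\infty$, $R^*\to0$ and $d/n=(R^*)^{a+o(1)}$. The best excess risk that a monotone learner can guarantee with high probability is $(R^*)^{E_\kappa(a)+o(1)}$ (Corollary 1). Convex programs attain it.
- **The exact rate for large samples.** If $R^*\le\Phi(-2)$ and $n\ge Cd\log(1/R^*)/R^*$, the best such guarantee is of order $d/n$, with constants independent of $R^*$ (Theorems 2 and 4).

Since $E_\kappa(a)>a$ precisely when $a<1$, a monotone learner can improve the exponent of the fast rate $d/n$ precisely in that range. But there $E_\kappa(a)<1$, so its error is still far above the Bayes error. Without monotonicity the exponent is $1+a$. For example, at $\kappa=9$ and $a=1/4$, the fast rate has exponent $0.25$, the best monotone learner has exponent about $0.757$, and least squares has exponent $1.25$.

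The lower bounds persist if an oracle selects the best of $e^{o(d)}$ monotone learners. They therefore cover cross-validation over a fixed grid of that many losses and penalties.

## 2 Problem Setup

Let $Y$ be uniform on $\{-1,1\}$ and $X\mid Y\sim\mathcal N(\nu+Y\mu,\Sigma)$. We observe $n$ independent copies $(X_i,Y_i)$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set

$$
\sigma(w)=\sqrt{w^T\Sigma w},\qquad M=\sqrt{\mu^T\Sigma^{-1}\mu},\qquad u=\Sigma^{-1}\mu/M .
$$

Then $\sigma(u)=1$, the Bayes classifier is $\operatorname{sign}(u^T(x-\nu))$, and $R^*=\Phi(-M)$.

Our lower bounds use only $\nu=0$. The classifiers in our upper bounds have an unpenalized intercept, so their sets of solutions are equivariant under translation. We therefore take $\nu=0$ in all proofs. The error of $\operatorname{sign}(w^Tx+b)$ is $1/2$ if $w=0$, and otherwise

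$$
R(w,b)=\tfrac12\Phi\Big(-\frac{w^T\mu+b}{\sigma(w)}\Big)+\tfrac12\Phi\Big(-\frac{w^T\mu-b}{\sigma(w)}\Big).\tag{2}
$$

This is minimized at $b=0$ if $w^T\mu\ge0$, and is at least $1/2$ if $w^T\mu<0$. Hence

$$
R(w,b)\ge\Phi\big(-(w^T\mu)_+/\sigma(w)\big).\tag{3}
$$

### 2.1 Assumptions

Fix $\kappa>1$, and let $M\ge2$ and $2\le s\le p$. The class $\mathcal P=\mathcal P(p,s,\kappa,M)$ consists of the models above with separation $M$, with $I\preceq\Sigma\preceq\kappa I$, and with at most $s$ nonzero entries in $u$. Note that $d\ge\log(ep)$.

For $a>0$, *regime $a$* means a sequence of values $(n,p,s,M)$ along which

$$
p\to\infty,\qquad M\to\infty,\qquad \frac{\log(n/d)}{\log(1/R^*)}\to a.\tag{4}
$$

Positive constants $c,C$ depend only on $\kappa$ unless stated otherwise, and may change from line to line. Mills' inequalities give

$$
R^*\le\phi(M)/M\le\tfrac43R^*.\tag{5}
$$

They also give $\Phi(-xM)=(R^*)^{x^2+o(1)}$ for fixed $x>0$ as $M\to\infty$.

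We use the standard concentration, symmetrization, contraction and Sudakov inequalities [4]. The set $\{h:\|h\|_2\le1,\ \|h\|_1\le\sqrt s\}$ has Gaussian width $O(\sqrt d)$ [15]. Let $V$ be a centered Gaussian vector with covariance at most $\Sigma$, and let $A\ge1$. By Gaussian comparison and concentration, the variable $S_A=\sup\{|h^TV|:\sigma(h)\le1,\ \|h\|_1\le A\sqrt s\}$ satisfies

$$
\mathbb ES_A\le CA\sqrt d,\qquad \mathbb P(S_A>CA\sqrt d+x)\le e^{-x^2/2}\quad(x>0).\tag{6}
$$

### 2.2 Monotone Discriminative Classifiers

A *learner* is a measurable map from samples to affine functions $f(x)=w^Tx+b$. It may return nothing on some samples, in which case its error counts as $1$. The *margins* of $f$ are the numbers $y_if(x_i)$.

**Definition 1.** A learner is *monotone* if the following holds whenever it returns $f$ on a sample $(x_i,y_i)_{i\le n}$ and $f'$ on a sample $(x_i',y_i)_{i\le n}$ with the same labels:

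$$
y_if(x_i')\ge y_if(x_i)\ \text{ and }\ y_if'(x_i')\le y_if'(x_i)\ \text{ for all }i\quad\Longrightarrow\quad f'=f.\tag{7}
$$

This is a revealed-preference condition, in the spirit of Maskin's monotonicity in social choice [13].

**Lemma 1.** *Let $J(f;z_1,\dots,z_n)\in(-\infty,\infty]$ be nonincreasing in each $z_i$, and fix a total order on affine functions. A learner that returns the first minimizer of $J(f;y_1f(x_1),\dots,y_nf(x_n))$, whenever there is one, is monotone.*

*Proof.* Let $J_0$ and $J_1$ be the objectives for the two samples in (7). The hypothesis and optimality give
$$J_1(f)\le J_0(f)\le J_0(f')\le J_1(f')\le J_1(f).$$
So both functions minimize both objectives. Each comes no later than the other in the order, and they are equal. $\square$

Lemma 1 applies to $\frac1n\sum_i\ell(y_if(x_i))+\operatorname{pen}(f)$ for any nonincreasing $\ell$ and any fixed penalty or constraint. Examples are the logistic, hinge, exponential, ramp and zero-one losses, with $\ell_1$, ridge, SCAD or $\ell_0$ penalties. The estimator of [10] is included, as are criteria that are not sums, such as the smallest margin. We break ties lexicographically in the programs below.

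## 3 Classifiers Trained by Monotone Learners

We first construct a family of models on which monotone learners can use only a small part of the sample. Choose $m>\tau>0$ and $0<\rho\le\tan\psi$ with $m^2+\rho^2\tau^2=M^2$. For a unit vector $\theta\in\mathbb R^{p-1}$, define $P_\theta$ by

$$
YX=(U,G),\qquad G=\xi+\rho(\tau-U)\theta,\tag{8}
$$

where $Y$, $U\sim\mathcal N(m,1)$ and $\xi\sim\mathcal N(0,I_{p-1})$ are independent.

The Bayes classifier gives $\theta^TG$ a positive weight. Yet at every point with $U>\tau$, the conditional mean of $\theta^TG$ is negative. These points are informative about $\theta$, but they push a monotone learner in the wrong direction.

For $0<\eta<1$, put
$$R_\eta=\Phi\big(-\sqrt{m^2+\eta^2\rho^2\tau^2}\big),\qquad \operatorname{Cap}(\beta)=\{\theta:\beta^T\theta>\eta\|\beta\|_2\}.$$

**Lemma 2.** *After a diagonal rescaling of $X$ that does not depend on $\theta$, the model $P_\theta$ belongs to $\mathcal P$ whenever $\|\theta\|_0\le s-1$. In the coordinates (8), if $w=(w_1,\beta)$ and $\theta\notin\operatorname{Cap}(\beta)$, then $R(w,b)\ge R_\eta$ for every $b$.*

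*Proof.* The vector $(U,G+\rho U\theta)$ has identity covariance and mean $(m,\rho\tau\theta)$. So the separation is $M$. The Bayes direction in the coordinates (8) is $(m+\rho^2\tau,\rho\tau\theta)$, which is $s$-sparse.

In the whitened coordinates, $w$ becomes $\tilde w=(w_1-\rho\beta^T\theta,\beta)$. If $\theta\notin\operatorname{Cap}(\beta)$, then
$$w^T\mu\le m|\tilde w_1|+\eta\rho\tau\|\beta\|_2\le\|\tilde w\|_2\sqrt{m^2+\eta^2\rho^2\tau^2}.$$
Since $\sigma(w)=\|\tilde w\|_2$, the error bound follows from (3).

Finally, write $\rho=\tan\psi'$ with $\psi'\le\psi$. The covariance of $(U,G\cos\psi')$ has eigenvalues $1\pm\sin\psi'$ on the span of $(1,0)$ and $(0,\theta)$. On the orthogonal complement it has the eigenvalue $\cos^2\psi'$, which lies between those two. Dividing the vector by $\sqrt{1-\sin\psi'}$ puts the spectrum in $[1,\kappa]$, because $\frac{1+\sin\psi}{1-\sin\psi}=\kappa$. $\square$

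A fixed rescaling maps monotone learners to monotone learners, so we work with (8). The next theorem is the source of all our lower bounds.

**Theorem 1.** *Let $\pi$ be a finitely supported distribution on unit vectors with $\pi(\operatorname{Cap}(\beta))\le q$ for every $\beta$. Put $t=m-\tau$. The output $\hat f$ of any monotone learner satisfies*

$$
\int P_\theta^{\,n}\big(R(\hat f)<R_\eta\big)\,d\pi(\theta)\le\left[\sqrt{2q}\,\exp\Big(\frac{n\rho^2\phi(t)}{t^3}\Big)\right]^{1/(1+\rho^2)}.\tag{9}
$$

*Proof.* Call an index $i$ *hard* if $U_i<\tau$, and *easy* otherwise. Condition on all $Y_i$, on all $U_i$, and on $\xi_i$ for the easy indices. The joint law of these variables does not depend on $\theta$.

Let $g=(g_i)_{i\text{ hard}}$ be any array of vectors. Let $D_\theta(g)$ be the sample with $G_i=g_i$ at hard indices and
$$G_i=\xi_i-c_i\theta,\qquad c_i=\rho(U_i-\tau)\ge0,$$
at easy indices. Let $\beta_\theta$ be the coefficient of $G$ in the learner's output on $D_\theta(g)$. Define $\mathcal L(g)$ as the set of $\theta$ for which this output exists and $\theta\in\operatorname{Cap}(\beta_\theta)$. We claim that

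$$
\pi(\mathcal L(g))\le2q\quad\text{for every }g.\tag{10}
$$

Take $\theta,\theta'\in\mathcal L(g)$. Suppose that $\theta'\notin\operatorname{Cap}(\beta_\theta)$ and $\theta\notin\operatorname{Cap}(\beta_{\theta'})$. Then
$$\beta_\theta^T(\theta-\theta')>0>\beta_{\theta'}^T(\theta-\theta').$$
Passing from $D_\theta(g)$ to $D_{\theta'}(g)$ leaves the hard points unchanged. At an easy point, it changes the margin of a function with coefficient $\beta$ by $c_i\beta^T(\theta-\theta')$. So (7) forces the two outputs to coincide, which contradicts the last display.

Every pair in $\mathcal L(g)^2$ therefore satisfies $\theta'\in\operatorname{Cap}(\beta_\theta)$ or $\theta\in\operatorname{Cap}(\beta_{\theta'})$. Integrating over pairs gives $\pi(\mathcal L(g))^2\le2q\,\pi(\mathcal L(g))$, which proves (10).

Under $P_\theta$, the sample is $D_\theta(g)$ with $g$ drawn from
$$Q_\theta=\bigotimes_{i\text{ hard}}\mathcal N(\rho(\tau-U_i)\theta,I).$$
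Let $Q_0$ be the corresponding centered law. The likelihood ratio $dQ_\theta/dQ_0$ has second moment $e^{A}$ under $Q_0$, where $A=\rho^2\sum_i(\tau-U_i)_+^2$. By Lemma 2, the Cauchy–Schwarz inequality under $\pi\otimes Q_0$, and (10), the conditional version of the left side of (9) is at most
$$\int Q_\theta\big(\theta\in\mathcal L(g)\big)\,d\pi(\theta)\le\sqrt{2q}\,e^{A/2}.$$
Being a probability, it is also at most $(\sqrt{2q}\,e^{A/2})^\alpha$, where $\alpha=1/(1+\rho^2)$.

It remains to average over the $U_i$. With $\lambda=\alpha\rho^2/2\le1/2$,
$$
\mathbb Ee^{\lambda(\tau-U)_+^2}-1=\int_0^\infty(e^{\lambda x^2}-1)\phi(t+x)\,dx\le\lambda\phi(t)\int_0^\infty x^2e^{-tx}\,dx=\frac{\alpha\rho^2\phi(t)}{t^3}.
$$
Independence now gives (9). $\square$

Next we choose a sparse prior whose caps are small.

**Lemma 3.** *There is a finitely supported $\pi$ on $(s-1)$-sparse unit vectors such that, for each $\eta\in(0,1)$, Theorem 1 applies with $q=e^{-c_\eta d}$. Here $c_\eta>0$ depends only on $\eta$.*

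*Proof.* Let $k=s-1$ and take $k$ disjoint blocks of $B=\lfloor(p-1)/k\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it the value $\pm k^{-1/2}$ with a uniform sign.

Let $\|\beta\|_2=1$. Hoeffding's inequality for the signs gives $\pi(\operatorname{Cap}(\beta))\le e^{-\eta^2k/2}$.

For a second bound, note that at most $4k/\eta^2$ coordinates have $|\beta_j|>\eta/(2\sqrt k)$. If $\theta$ uses $J$ of them, then $\beta^T\theta\le\eta/2+\sqrt{J/k}$. The count $J$ is a sum of independent Bernoulli variables with mean at most $4k/(\eta^2B)$. Chernoff's bound gives
$$\pi(\operatorname{Cap}(\beta))\le\mathbb P(J\ge\eta^2k/4)\le\Big(\frac{16e}{\eta^4B}\Big)^{\eta^2k/4}.$$

If $B\ge e(16e/\eta^4)^2$, the second bound is at most $(eB)^{-\eta^2k/8}$. For smaller $B$ we use the first bound. In both cases we obtain $\exp(-c'_\eta k\log(eB))$. Since $k\ge s/2$ and $B\ge\max(1,p/(2s))$, we have $k\log(eB)\ge d/4$. $\square$

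Two choices of $\tau$ give our two lower bounds. The first places $\tau$ next to the decision boundary.

**Theorem 2.** *For any $n$ and any $N$ monotone learners, there is a model in $\mathcal P$ under which, with probability at least $1-2Ne^{-cd}$, all $N$ outputs satisfy*
$$R(\hat f)-R^*\ge c\min\Big(\frac dn,\frac{R^*}{M^2}\Big).$$

*Proof.* Take $\eta=1/2$ and $\tau=1/M$. Let $\rho_0=\min(1,\tan\psi)$, and choose $\rho\le\rho_0$ so that
$$\epsilon:=\frac{\rho^2\phi(M)}{M^3}=\min\Big(\frac{c_\eta d}{32e^2n},\ \frac{\rho_0^2\phi(M)}{M^3}\Big).$$
Then $m=\sqrt{M^2-\rho^2/M^2}$ and $t\ge M-2/M\ge M/2$. Hence $\phi(t)\le e^2\phi(M)$ and
$$n\rho^2\phi(t)/t^3\le8e^2n\epsilon\le c_\eta d/4 .$$
The right side of (9) is thus at most $2e^{-c_\eta d/8}$. Sum this over the learners, and choose a $\theta$ at which the sum of probabilities is at most its $\pi$-average.

Finally, $\sqrt{m^2+\rho^2\tau^2/4}\le M-3\rho^2/(8M^3)$, so $R_\eta-R^*\ge3\epsilon/8$. The claim follows from (5). $\square$

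The second choice places $\tau$ so far into the tail of $U$ that only $o(d)$ points are hard.

**Theorem 3.** *In regime $a$, fix $\zeta>0$ and take any $N$ monotone learners with $\log N=o(d)$. There are models in $\mathcal P$ under which, with probability tending to one, all $N$ outputs satisfy*
$$R(\hat f)-R^*\ge(R^*)^{E_\kappa(a)+\zeta}.$$

*Proof.* For $a\ge1$ this follows from Theorem 2. For $a<1$, fix $r\in(\sqrt a,1)$ and $\eta\in(0,1)$, and set
$$\omega=\psi-\arcsin(r\sin\psi),\qquad\rho=\tan\psi,\qquad m=M\cos\omega,\qquad\tau=\frac{M\sin\omega}{\rho}.$$
Then $t=M\sin(\psi-\omega)/\sin\psi=rM$. By (4),
$$n\rho^2\phi(t)/t^3=d\,(R^*)^{r^2-a+o(1)}=o(d).$$
By Lemma 3, $N$ times the right side of (9) tends to zero. So, for suitable $\theta$, with probability tending to one all outputs have error at least
$$R_\eta=(R^*)^{\cos^2\omega+\eta^2\sin^2\omega+o(1)}.$$
The limiting exponent is below one, so $R^*=o(R_\eta)$. It is also below $E_\kappa(a)+\zeta$ once $r$ is close enough to $\sqrt a$ and $\eta$ is small enough. $\square$

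## 4 Logistic Regression Classifier

We now show that Theorem 2 is sharp for large samples. Let $\ell(z)=\log(1+e^{-z})$ and consider

$$
(\hat w,\hat b)\in\arg\min_{w,b}\ L_n(w,b)+\lambda\|w\|_1,\qquad L_n(w,b)=\frac1n\sum_i\ell\big(Y_i(w^TX_i+b)\big).\tag{11}
$$

This is the estimator of [10] with an unpenalized intercept. We will take $\lambda$ smaller than theirs by a factor of about $\sqrt{R^*}$. Tuning with $\log(ep/s)$ in place of $\log p$ follows [1].

### 4.1 Analysis

To obtain constants free of $M$, we treat the Bayes direction separately from the other directions. This was done for unpenalized logistic regression with Gaussian design in [6, 8].

Put $U_i=Y_iu^TX_i$ and $V_i=Y_iX_i-U_i\Sigma u$. Then $Y_i,U_i,V_i$ are independent, $U_i\sim\mathcal N(M,1)$, and $V_i$ is centered Gaussian with covariance at most $\Sigma$. Let $\mathcal H=\{h:h^T\Sigma u=0\}$. For $h\in\mathcal H$, the variable $h^TV_i$ has variance $\sigma(h)^2$, and the margins of $((t+\alpha)u+h,\,b)$ are
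$$tU_i+z_i,\qquad z_i=\alpha U_i+h^TV_i+bY_i .$$
Since $u$ is $s$-sparse and $\|\cdot\|_2\le\sigma(\cdot)$,

$$
\|(t+\alpha)u+h\|_1-\|tu\|_1\ge\|h\|_1-\sqrt s\,\big(|\alpha|+2\sigma(h)\big).\tag{12}
$$

Our first lemma is the second-order bound of [10, Theorem 1], with its dependence on $M$ made explicit.

**Lemma 4.** *If $t>0$, $h\in\mathcal H$ and $\delta=(\sigma(h)+|b|)/t\le1/M$, then $R(tu+h,b)-R^*\le CM^2R^*\delta^2$.*

*Proof.* For $w=tu+h$ we have $w^T\mu=tM$ and $\sigma(w)^2=t^2+\sigma(h)^2$. So $x=w^T\mu/\sigma(w)$ lies in $[M-M\delta^2/2,M]$, and $y=|b|/\sigma(w)\le\delta$. The points $x\pm y$ are within $2/M$ of $M$, where $\phi\le C\phi(M)$ and $|\phi'|\le CM\phi(M)$. The first-order terms in $y$ cancel in (2). Therefore
$$R(w,b)\le\Phi(-x)+CM\phi(M)y^2\le R^*+CM\phi(M)\delta^2 .$$
Now use (5). $\square$

The next lemma supplies the curvature of the empirical loss.

**Lemma 5.** *Fix $x_1,\dots,x_k\in[1/2,2]$. With probability at least $1-e^{-d}$, the following holds for all $h\in\mathcal H$ and all $\alpha,b$ with $\alpha b\ge0$. With $D=|\alpha|+|b|+\sigma(h)$,*
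$$\frac1k\sum_{i\le k}|\alpha x_i+b+h^TV_i|\ge\frac D4-C\sqrt{\frac dk}\Big(D+\frac{\|h\|_1}{\sqrt s}\Big).$$

*Proof.* Each summand has mean at least $\max(|\alpha x_i+b|,\sqrt{2/\pi}\,\sigma(h))\ge D/4$. Consider the supremum of the mean minus the empirical average over the set $D+\|h\|_1/\sqrt s\le1$. By symmetrization, contraction and (6), its expectation is at most $C\sqrt{d/k}$. It is a $k^{-1/2}$-Lipschitz function of standard Gaussian variables. Gaussian concentration and homogeneity finish the proof. $\square$

**Lemma 6.** *Suppose that $\varepsilon:=\sqrt{d/(nR^*)}\le1/4$. With probability at least $1-Ce^{-d}$, the following holds for all $t\in[M,3M]$, $h\in\mathcal H$ and $\alpha,b\in\mathbb R$ such that $t=2M$ or $\alpha=0$. With $D=|\alpha|/M+\sigma(h)+|b|$,*

$$
L_n((t+\alpha)u+h,b)-L_n(tu,0)\ge R^*\Big[c\min(D^2,D)-C_0\varepsilon\Big(D+\frac{\|h\|_1}{\sqrt s}\Big)\Big],\tag{13}
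$$

*where $C_0$ depends only on $\kappa$.*

*Proof.* Put $a_i(t)=1/(1+e^{tU_i})$. The left side is the sum of the linear term $-\frac1n\sum_ia_i(t)z_i$ and the average of the remainders
$$\ell(tU_i+z_i)-\ell(tU_i)-\ell'(tU_i)z_i .$$
We use repeatedly that the density of $U_i$ at $x$ is at most $\phi(M)e^{Mx}$.

*The linear term in $h$ and $b$.* Let $F(x)=\min(1,e^{-Mx})+M|x|e^{-M|x|}$. Then $a_i(M)\le F(U_i)$, and $|a_i'(t)|\le F(U_i)/M$ for $t\ge M$. Also $F\le2$ and $\mathbb EF(U_i)^2\le CR^*$. By Chernoff's bound, $\sum_iF(U_i)^2\le CnR^*$ with probability at least $1-e^{-d}$. Condition on such values of the $U_i$.

For $v\in\mathbb R^n$, let $S(v)$ be the supremum of $|\sum_iv_i(h^TV_i+bY_i)|$ over $\sigma(h)+\|h\|_1/\sqrt s+|b|\le1$. By (6) and Khintchine's inequality, $(\mathbb ES(v)^d)^{1/d}\le C\sqrt d\,\|v\|_2$. Since $S$ is a seminorm,
$$\sup_{t\in[M,3M]}S(a(t))\le S(a(M))+\int_M^{3M}S(a'(t))\,dt .$$
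By Minkowski's and Markov's inequalities, this is at most $C\sqrt{dnR^*}=CnR^*\varepsilon$ with probability at least $1-e^{-d}$.

*The linear term in $\alpha$.* We need this only at $t=2M$. The variable $MU_ia_i(2M)$ has mean zero, because $\phi(x-M)/(1+e^{2Mx})$ is an even function of $x$. For $j\ge2$, its $j$th absolute moment is at most
$$\phi(M)\int|Mx|^je^{-M|x|}\,dx\le3\,j!\,R^*.$$
Bernstein's inequality gives $|\frac1n\sum_iU_ia_i(2M)|\le CR^*\varepsilon/M$ with probability at least $1-2e^{-d}$.

*The remainders.* They are nonnegative by convexity. For $y=\pm1$, let
$$I_y=\{i:Y_i=y,\ MU_i\in[1/2,2]\}.$$
We have $\mathbb P(MU_i\in[1/2,2])\ge R^*$. So both sets have size at least $nR^*/4$, with probability at least $1-2e^{-d}$.

Let $H$ be the Huber function, equal to $z^2/2$ for $|z|\le1$ and to $|z|-1/2$ otherwise. For $i\in I_y$ we have $tU_i\in[0,6]$. Since $\ell''\ge c$ on $[-1,7]$, the $i$th remainder is at least $cH(z_i)$. Choose $y$ with $\alpha by\ge0$. By Jensen's inequality, the average remainder is at least
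$$cR^*H\Big(\frac1{|I_y|}\sum_{i\in I_y}|z_i|\Big).$$

Conditionally on all $(U_i,Y_i)$, apply Lemma 5 to each $I_y$, with $x_i=MU_i$ and with $(\alpha/M,by)$ in place of $(\alpha,b)$. The argument of $H$ is then at least $D/4-C\varepsilon(D+\|h\|_1/\sqrt s)$. The function $H$ is increasing and 1-Lipschitz on $[0,\infty)$, and $H(D/4)\ge\min(D^2,D)/32$. Adding the three bounds proves (13). $\square$

We apply Lemma 6 twice: once to locate the scale of $\hat w$, and once to bound its direction at that scale.

**Theorem 4.** *There are constants $\Lambda,C$, depending only on $\kappa$, with the following property. Let $n\ge CM^2d/R^*$ and $\lambda=\Lambda\sqrt{R^*\log(ep/s)/n}$. Under every model in $\mathcal P$, with probability at least $1-Ce^{-d}$, the program (11) has a solution and every solution satisfies*
$$R(\hat w,\hat b)-R^*\le C\,\frac dn .$$

*Proof.* Take $\Lambda=C_0$, so that $\lambda\sqrt s=C_0R^*\varepsilon$. Work on the event constructed in Lemma 6. Both labels occur there, so the objective is coercive and its minimizers form a nonempty compact set.

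Suppose that $\hat w=(t+\alpha)u+h$, with $(t,\alpha,h)$ allowed in Lemma 6. Comparing the objective with its value at $(tu,0)$, and using (12) and (13), gives

$$
\min(D^2,D)\le C\varepsilon(D+|\alpha|).\tag{14}
$$

Every $\hat w$ has such a representation with $t=2M$. Since $|\alpha|\le MD$, (14) yields $\min(D,1)\le CM\varepsilon$. The condition on $n$ makes the right side less than one. Thus $D<1$ and $|\alpha|<M$.

We may therefore write $\hat w=tu+h$ with $t\in[M,3M]$, and use (14) again with $\alpha=0$. This gives $\sigma(h)+|\hat b|\le C\varepsilon$. Lemma 4 applies with $\delta\le C\varepsilon/M$, and bounds the excess risk by $CR^*\varepsilon^2=Cd/n$. $\square$

Since $M^2\asymp\log(1/R^*)$, Theorems 2 and 4 match up to constants whenever $n\ge Cd\log(1/R^*)/R^*$.

## 5 Support Vector Classifier

For $a<1$ we match Theorem 3 with a different learner. Set
$$K=\lceil d\rceil,\qquad T=\sqrt{2\log(en/K)},\qquad\gamma=T^{-1/4},\qquad W=\Big\{w:\|w\|_2+\frac\gamma{\sqrt s}\|w\|_1\le1\Big\}.$$
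We maximize the average of the $K$ smallest margins:

$$
(\hat w,\hat b)\in\arg\max_{w\in W,\ b\in\mathbb R}Q(w,b),\qquad Q(w,b)=\min_{|I|=K}\frac1K\sum_{i\in I}Y_i(w^TX_i+b).\tag{15}
$$

Equivalently, $Q(w,b)=\max_{z}\{z-\frac1K\sum_i(z-Y_i(w^TX_i+b))_+\}$, so (15) is a convex program. It is a form of the $\nu$-support vector machine [16], with the $\ell_1$ and $\ell_2$ norms combined in the manner of [17]. It does not require knowledge of $M$ or $\kappa$.

### 5.1 Analysis

A soft-margin support vector machine separates reduced convex hulls of the two classes [2]. We first show that, in the directions of $W$, these hulls look like ellipsoids of Mahalanobis radius $T$.

**Lemma 7.** *If $T\to\infty$, then with probability tending to one, uniformly over $\mathcal P$,*
$$\sup_{w\in W,\ b\in\mathbb R}\big|Q(w,b)-\big(w^T\mu-T\sigma(w)-|b|\big)\big|\le CT^{3/4}.$$

*Proof.* The vectors $\xi_i=Y_iX_i-\mu$ are independent $\mathcal N(0,\Sigma)$, and are independent of the labels. Let $\bar\xi_I$ be their average over $I$. There are at most $(en/K)^K=e^{KT^2/2}$ sets $I$ of size $K$. Apply (6) to each $\sqrt K\bar\xi_I$, with $A=\sqrt T$ and $x=\sqrt K(T+1)$. With probability at least $1-e^{-KT}$,
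$$|w^T\bar\xi_I|\le(T+C\sqrt T)\max\Big(\sigma(w),\frac{\|w\|_1}{\sqrt{sT}}\Big)\quad\text{for all }w\text{ and }I.$$
On $2W$ we have $\sigma(w)\le2\sqrt\kappa$ and $\|w\|_1/\sqrt{sT}\le2\gamma$. Hence

$$
|w^T\bar\xi_I|\le T\sigma(w)+CT^{3/4}\qquad(w\in2W,\ |I|=K).\tag{16}
$$

The $i$th margin is $w^T\mu+w^T\xi_i+bY_i$, so (16) proves the lower bound on $Q$.

For the upper bound, (6) gives $\mathbb E\sup_{w\in W}w^T\xi_1\le C\sqrt d/\gamma$. By Sudakov's inequality, $W$ contains a $\gamma$-net $W_0$ for the norm $\sigma$ with $\log|W_0|\le Cd/\gamma^4=CdT$.

Fix $w_0\in W_0$ and $y\in\{-1,1\}$. The number of indices with $Y_i=y$ and $w_0^T\xi_i\le-(T-1)\sigma(w_0)$ is binomial. Its mean is at least $n\Phi(1-T)/2\ge cKe^T/T$. For large $T$, it is below $K$ with probability at most $\exp(-cKe^T/T)$. By a union bound, with probability tending to one there are $K$ such indices for every pair $(w_0,y)$.

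Given $(w,b)$, choose $w_0$ with $\sigma(w-w_0)\le\gamma$, choose $y$ with $by=-|b|$, and let $I$ consist of $K$ such indices. Applying (16) to $w-w_0$ gives
$$Q(w,b)\le w^T\mu-|b|-(T-1)\sigma(w_0)+T\gamma+CT^{3/4}.$$
Since $\sigma(w_0)\ge\sigma(w)-\gamma$ and $T\gamma=T^{3/4}$, the upper bound follows. $\square$

It remains to bound the angle between the Bayes direction and the direction that best separates two such ellipsoids.

**Theorem 5.** *In regime $a$ with $a<1$, fix $\zeta>0$. With probability tending to one, uniformly over $\mathcal P$, the program (15) has a solution and every solution satisfies*
$$R(\hat w,\hat b)\le(R^*)^{E_\kappa(a)-\zeta}.$$

*Proof.* Work on the event of Lemma 7, on which the maximizers form a nonempty compact set. All $o(1)$ terms below are uniform over this event and over $\mathcal P$.

Let $r=\sqrt a$. By (4), $T/M\to r$. Define
$$\Gamma(w)=w^T\Sigma u-r\sigma(w),\qquad v=\max_{w\in W}\Gamma(w).$$
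Since $u/2\in W$, we have $(1-r)/2\le v\le\sqrt\kappa$. Lemma 7 says that $Q(w,b)/M=\Gamma(w)-|b|/M+o(1)$. Hence

$$
\Gamma(\hat w)\ge v-o(1),\qquad|\hat b|=o(M).\tag{17}
$$

Define $\omega\in[0,\pi]$ by $\cos\omega=\hat w^T\Sigma u/\sigma(\hat w)$, so that $\Gamma(\hat w)=\sigma(\hat w)(\cos\omega-r)$. By (17), eventually $\cos\omega>r$, and both $\sigma(\hat w)$ and $\|\hat w\|_2$ are bounded away from zero.

*Moving toward the Bayes direction.* Let $0<x\le1$. Since $\Gamma$ is positively homogeneous and $\|u\|_1\le\sqrt s$,
$$\Gamma(\hat w+xu)\le v\Big(\|\hat w+xu\|_2+\frac\gamma{\sqrt s}\|\hat w+xu\|_1\Big)\le v\big(1+\|\hat w+xu\|_2-\|\hat w\|_2+\gamma x\big).$$
Subtract $\Gamma(\hat w)$, use (17), and expand the norms $\sigma$ and $\|\cdot\|_2$ to second order in $x$. This gives
$$x(1-r\cos\omega)\le xv\,\frac{\hat w^Tu}{\|\hat w\|_2}+Cx^2+o(1).$$
Divide by $x$, and let $x\to0$ sufficiently slowly. As $1-r\cos\omega\ge1-r$, it follows that eventually $\hat w^Tu>0$. Moreover $v\le\Gamma(\hat w)/\|\hat w\|_2+o(1)$, because $\|\hat w\|_2\le1$. Therefore

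$$
1-r\cos\omega\le(\cos\omega-r)\,\frac{\sigma(\hat w)\,\hat w^Tu}{\|\hat w\|_2^2}+o(1).\tag{18}
$$

*Using the condition number.* Let $B=\Sigma^{-1}$ and $z=\Sigma^{1/2}\hat w/\sigma(\hat w)$, a unit vector. From $(I-B)(B-\kappa^{-1}I)\succeq0$ we get
$$(1+\kappa^{-1})\,z^TBz\ge\|Bz\|_2^2+\kappa^{-1}\ge2\kappa^{-1/2}\|Bz\|_2 .$$
Since $\cos\psi=2\sqrt\kappa/(\kappa+1)$, the angle between $z$ and $Bz$ is at most $\psi$. This is a form of Kantorovich's inequality.

Write $\Sigma^{1/2}u=z\cos\omega+z'\sin\omega$, with $z'$ a unit vector orthogonal to $z$. Then
$$\frac{\sigma(\hat w)\,\hat w^Tu}{\|\hat w\|_2^2}=\cos\omega+\sin\omega\,\frac{z'^TBz}{z^TBz}\le\cos\omega+\sin\omega\tan\psi .$$
Substituting in (18) and multiplying by $\cos\psi$ yields
$$\sin\omega\,\big[r\sin\psi-\sin(\psi-\omega)\big]\le o(1).$$

Put $\omega_a=\psi-\arcsin(r\sin\psi)>0$. On $(\omega_a,\pi/2]$, both factors on the left are positive and increasing. Thus $\omega\le\omega_a+o(1)$. By (2) and (17),
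$$R(\hat w,\hat b)\le\Phi\big(-M\cos\omega_a+o(M)\big)=(R^*)^{E_\kappa(a)+o(1)}.\qquad\square$$

Together, the lower bound and the two upper bounds determine the exponent.

**Corollary 1.** *Fix $\kappa>1$, $a>0$ and $\zeta>0$. In regime $a$:*

1. *Some monotone learner has excess risk at most $(R^*)^{E_\kappa(a)-\zeta}$ with probability tending to one, uniformly over $\mathcal P$.*
2. *Every monotone learner has excess risk at least $(R^*)^{E_\kappa(a)+\zeta}$ with probability tending to one, under some sequence of models in $\mathcal P$.*

*Proof.* Part 2 is Theorem 3. For part 1, the learners (11) and (15) are monotone by Lemma 1. If $a<1$, use Theorem 5. If $a>1$, the condition of Theorem 4 eventually holds, and $d/n=(R^*)^{a+o(1)}$.

If $a=1$, choose $a'<1$ with $E_\kappa(a')>1-\zeta/2$. Run (15) on the first $\lfloor d(R^*)^{-a'}\rfloor$ observations. This learner is still monotone, and Theorem 5 applies with $\zeta/2$ in place of $\zeta$. $\square$

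## 6 Other Linear Discriminant Classifiers

We close by comparing the exponent (1) with those of other methods.

**Naive Bayes.** As $a\downarrow0$, $E_\kappa(a)$ tends to $4\kappa/(\kappa+1)^2$. This is the exponent of the bound $\Phi(-2\sqrt\kappa M/(\kappa+1))$ that Bickel and Levina [3] derived for naive Bayes, also from Kantorovich's inequality. In their bound, $\kappa$ is the condition number of the correlation matrix. At the other extreme, $E_\kappa(a)\to a$ as $\kappa\to\infty$. So (1) interpolates between their bound and the fast rate of [10].

**Least squares.** The loss $(1-z)^2$ penalizes large margins, so Lemma 1 does not apply to it. The $\ell_1$-penalized least squares classifier was studied in [11]. The next proposition shows that it has exponent at least $1+a$ in every regime $a>0$. Cai and Zhang [5] already obtained this exponent with a different estimator. We include the short proof because it shows that replacing the loss in (11) by a nonmonotone one is enough to escape our lower bounds.

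**Proposition 1.** *There are constants $\Lambda,C$, depending only on $\kappa$, with the following property. Use $\ell(z)=(1-z)^2$ and $\lambda=\Lambda M^{-1}\sqrt{\log(ep/s)/n}$ in (11), and let $n\ge CM^2d$. Under every model in $\mathcal P$, with probability at least $1-Ce^{-d}$, every solution has excess risk at most $CM^2R^*d/n$.*

*Proof.* Use the notation of Section 4.1, now with
$$t=\frac M{1+M^2},\qquad\varepsilon=\sqrt{d/n},\qquad D=M|\alpha|+\sigma(h)+|b| .$$
The residuals $r_i=1-tU_i$ satisfy $\mathbb Er_iU_i=0$. Both $Mr_i$ and $U_i/M$ have bounded sub-Gaussian norm. Bernstein's inequality gives $|\frac1n\sum_ir_iU_i|\le C\varepsilon$ and $\frac1n\sum_ir_i^2\le C/M^2$. Applying (6) and Hoeffding's inequality conditionally on the $U_i$, we obtain, with probability at least $1-Ce^{-d}$,
$$\Big|\frac2n\sum_ir_iz_i\Big|\le\frac{C_1\varepsilon}M\Big(D+\frac{\|h\|_1}{\sqrt s}\Big)\quad\text{for all }\alpha,h,b .$$

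Take $\Lambda=C_1+1$. Comparing a solution with $(tu,0)$ and using (12) gives
$$\frac1n\sum_iz_i^2+\frac\varepsilon M\frac{\|h\|_1}{\sqrt s}\le\frac{C\varepsilon}MD .$$
In particular $\|h\|_1/\sqrt s\le CD$.

With probability at least $1-2e^{-d}$, both sets $\{i:Y_i=y,\ U_i/M\in[1/2,2]\}$ have size at least $n/5$. Lemma 5 with $x_i=U_i/M$, followed by Jensen's inequality, gives $\frac1n\sum_iz_i^2\ge cD^2$. Hence $D\le C\varepsilon/M$ and $t+\alpha\ge1/(2M)$. Lemma 4 applies with $\delta\le C\varepsilon$. $\square$

**Scope.** Our lower bounds concern affine classifiers and require $\kappa>1$. They cover a penalty learned from the sample only when it is selected from a fixed list, of the sizes allowed in Theorems 2 and 3. For $a<1$ we have found the best exponent among all monotone learners. We have not found the exponent of $\ell_1$-regularized logistic regression itself in that range, and it may be smaller.
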